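# Optimal higher-gap bounds for the local convergence of the self-consistent field iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyaya, Jarlebring and Rubensson bounded the local convergence factor of the self-consistent field (SCF) iteration by a sum of coupling strengths divided by higher gaps. We determine how far such a bound can be improved, for problems that are affine in the density matrix and have a positive gap. For general interactions we find the best bound exactly: the terms add in squares. For self-adjoint interactions, which include the Hartree–Fock model, the sum over gaps can be replaced by a maximum $M$ over energy cutoffs. The best bound then lies between $M$ and $\sqrt{2\pi}\,M$, and the constant $\sqrt{2\pi}$ is optimal. We also find the optimal constant when the couplings are measured by spectral norms of blocks. It is given by an entropy integral and is smaller than $2.58$. Both constants are approached by problems with a convex energy. In the self-adjoint case, the earlier bound can exceed the best one by a factor proportional to the number of gaps.

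## 1. Introduction

Let $\mathcal H$ be the space of real symmetric, or of complex Hermitian, $n\times n$ matrices, with the inner product $\langle V,W\rangle=\operatorname{Tr}(VW)$. Let $A(P)=A_0+\mathcal L(P)$, where $A_0\in\mathcal H$ and the *interaction* $\mathcal L:\mathcal H\to\mathcal H$ is real linear. We consider the nonlinear eigenvalue problem

$$
A(X_1X_1^H)X_1=X_1\Lambda_1,\qquad X_1^HX_1=I_p, \tag{1}
$$

in which $\Lambda_1$ contains the $p$ smallest of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A(P_*)$, where $P_*=X_1X_1^H$. We always assume $\lambda_p<\lambda_{p+1}$. The SCF iteration maps a density matrix $P$ to the spectral projector for the $p$ smallest eigenvalues of $A(P)$. Its *convergence factor* $c$ is the spectral radius of the Jacobian of this map at $P_*$. The solution is locally attracting if $c<1$ and unstable if $c>1$.

Many convergence conditions for SCF compare the size of the nonlinearity with the first gap $\lambda_{p+1}-\lambda_p$; see [3, 11, 16]. Exact descriptions of $c$ go back to Stanton [14]. They were developed by Upadhyaya, Jarlebring and Rubensson [15], by Cancès, Kemlin and Levitt [4], and by Bai, Li and Lu [1]. These descriptions require the whole Jacobian. For level shifting see [1, 5], and for recent work on acceleration see [12].

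The work closest to ours is [15, Theorem 3.1]. It uses all the gaps $\delta_1\le\dots\le\delta_N$ between occupied and unoccupied eigenvalues, and gives bounds of the form

$$
c\le s_q:=\frac{\beta}{\delta_{q+1}}+\sum_{j=1}^q\frac{a_j}{\delta_j},\qquad 0\le q\le N,\quad \delta_{N+1}:=\infty. \tag{2}
$$

Here $\beta$ bounds the norm of $\mathcal L$, and the *coupling* $a_j$ bounds its action on the eigenvector pair with gap $\delta_j$. We know of no later improvement of (2) and of no study of its sharpness.

We ask for the best bound that can be deduced from these numbers. Put

$$
\alpha_q=(a_1^2+\dots+a_q^2)^{1/2},\qquad m_q=\min(\beta,\alpha_q),\qquad M=\max_{1\le q\le N}\frac{m_q}{\delta_q}, \tag{3}
$$

with $\alpha_0=m_0=0$. Our results are as follows.

- For general $\mathcal L$, the best bound is $\big(\sum_j(m_j^2-m_{j-1}^2)/\delta_j^2\big)^{1/2}$ (Theorem 3.1).
- For self-adjoint $\mathcal L$, the best bound lies between $M$ and $\sqrt{2\pi}\,M$ (Theorem 3.2). Its exact value is given by a semidefinite program (Proposition 3.3).
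- For self-adjoint $\mathcal L$, one may replace $m_q$ by the norm of the interaction on the $q$ lowest pairs together, if $\sqrt{2\pi}$ is replaced by an explicit constant $C_*<2.58$ (Theorem 3.2).
- Neither $\sqrt{2\pi}$ nor $C_*$ can be lowered. Both are approached, as $n\to\infty$, by convex problems whose eigenvalues follow any prescribed power law of growth (Theorem 4.4).

The underlying matrix inequalities are weak-type versions of the Heinz inequality [9]. With an unspecified constant they follow from real interpolation [2], and their form recalls Muckenhoupt's criterion for Hardy inequalities [13]. The main work lies in the optimal constants. For $\sqrt{2\pi}$ we use homogeneous kernels, as in the classical treatment of Hilbert's inequality [8, Chapter IX]. For $C_*$ we combine Hirschman's three-lines inequality [10] with outer functions. A different variational problem of spectral theory was solved by a three-lines argument in [6].

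We now fix the notation. Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $A(P_*)$ for $\lambda_1,\dots,\lambda_n$.

**Definition 1.1 (Excitations and higher gaps).** For $i\le p<\ell$, the matrix $(x_\ell x_i^H+x_ix_\ell^H)/\sqrt2$ is an *excitation* with gap $\lambda_\ell-\lambda_i$. In the complex case, so is $\mathrm i(x_\ell x_i^H-x_ix_\ell^H)/\sqrt2$. We number the excitations $E_1,\dots,E_N$ so that their gaps satisfy $\delta_1\le\dots\le\delta_N$, and set $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_N)$.

The excitations are orthonormal. Their number is $p(n-p)$ in the real case and $2p(n-p)$ in the complex case.

**Definition 1.2 (Coupling matrix and data).** The *coupling matrix* $K\in\mathbb R^{N\times N}$ has entries $K_{ij}=\langle E_i,\mathcal L(E_j)\rangle$. The problem, or the matrix $K$, *has data* $(a,\beta)$ if
$$
\|K\|_2\le\beta,\qquad \|Ke_j\|_2\le a_j\quad(1\le j\le N).
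$$
We write $\Pi_q$ for the orthogonal projector onto the first $q$ coordinates of $\mathbb R^N$.

One may always take $a_j=\|\mathcal L(E_j)\|_F$ and $\beta=\|\mathcal L\|$, the norm induced by the Frobenius norm. With this choice, and in the real case, the bound stated in [15] is at least $s_q$. Indeed, the operator norm used there measures the argument by its lower triangle only, and the two terms used there for each pair dominate $a_j/\delta_j$ by the triangle inequality. We therefore compare our results with $s_q$.

**Definition 1.3 (Self-adjoint and convex problems).** A problem is *self-adjoint* if $\mathcal L$ is self-adjoint on $\mathcal H$. It is *convex* if $\mathcal L$ is also positive semidefinite.

Self-adjointness means that $A(P)$ is the gradient of the energy $\langle A_0,P\rangle+\frac12\langle P,\mathcal L(P)\rangle$, as in Hartree–Fock theory.

## 2. Convergence characterization

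### 2.1. Reduction to the coupling matrix

Part (a) of the first lemma is known. The other parts let us construct problems by choosing $K$.

**Lemma 2.1 (Reduction and realization).**

(a) The convergence factor is $c=\rho(\Delta^{-1}K)$. If $K$ is symmetric, then
$$
c=\max_{y\in\mathbb R^N\setminus\{0\}}\frac{|y^TKy|}{y^T\Delta y}. \tag{4}
$$

(b) Prescribe $\lambda_1\le\dots\le\lambda_n$ with $\lambda_p<\lambda_{p+1}$, and any $K\in\mathbb R^{N\times N}$. There is a problem with these eigenvalues and this coupling matrix, for which $\|\mathcal L\|=\|K\|_2$ and $\|\mathcal L(E_j)\|_F=\|Ke_j\|_2$. It is self-adjoint if $K=K^T$, and convex if $K\succeq0$.

(c) In the real case with $p=1$, the prescribed eigenvalues and any $K\succeq0$ also belong to a convex problem with $\mathcal L(P)=\operatorname{Diag}(W\operatorname{diag}P)$ for some matrix $W$.

*Proof.* The Jacobian is the map
$$
V\mapsto-\sum_j\delta_j^{-1}\langle E_j,\mathcal L(V)\rangle E_j;
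$$
see [15, Theorem 1], [4, proof of Theorem 3.4] and [1, Theorem 1]. Its range lies in the span of the excitations, where its matrix is $-\Delta^{-1}K$. This matrix is similar to $-\Delta^{-1/2}K\Delta^{-1/2}$, which gives (a).

For (b), take $x_i=e_i$, $A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\mathcal L(V)=\sum_{i,j}K_{ij}\langle E_j,V\rangle E_i$. Then $\mathcal L(P_*)=0$, and the claims follow from the orthonormality of the $E_j$.

For (c), choose an orthogonal matrix $X=[x_1\ X_2]$ with $x_1=n^{-1/2}(1,\dots,1)^T$. Put $A_0=X\operatorname{diag}(\lambda_i)X^T$ and $W=\frac n2X_2KX_2^T$. Since $Wx_1=0$, we have $\mathcal L(P_*)=0$. Since $\operatorname{diag}E_j=\sqrt{2/n}\,x_{j+1}$, the coupling matrix is $K$. ∎

### 2.2. Main theory

In view of (4), we want to dominate a symmetric matrix by a diagonal one. The next two theorems do this without reference to the gaps.

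**Theorem 2.2 (Domination by column norms).** Let $K$ be a real symmetric matrix with data $(a,\beta)$. Then
$$
|y^TKy|\le\sqrt{2\pi}\,\sum_{j=1}^N m_jy_j^2\qquad\text{for all }y\in\mathbb R^N. \tag{5}
$$

*Proof.* By continuity we may assume that $\beta$, all $a_j$ and all $|y_j|$ are positive. Conjugating $K$ by a diagonal sign matrix, we may assume $y_j>0$. Let $r\in\{0,\dots,N\}$ be the largest index with $\alpha_r\le\beta$, and put
$$
t_j=\sum_{i>j}y_i^2,\qquad I_j=(t_j,t_{j-1}),\qquad \tau=t_r,\qquad G=\sum_{j\le r}\alpha_jy_j^2 .
$$
The right-hand side of (5) equals $\sqrt{2\pi}\,(G+\beta\tau)$.

Define a symmetric kernel on $(0,\infty)^2$ by $\kappa=K_{ij}/(y_iy_j)$ on $I_i\times I_j$, and $\kappa=0$ elsewhere. Its integral operator has the matrix $K$ in the orthonormal system $\mathbf 1_{I_j}/y_j$ and vanishes on the orthogonal complement. Its norm is therefore at most $\beta$. Moreover,
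$$
\iint\kappa=y^TKy,\qquad \int_{I_j}\int_0^\infty\kappa(t,s)^2\,ds\,dt\le a_j^2. \tag{6}
$$

We next split the constant function $1$. Let $\chi=\mathbf 1_{(0,\tau)}$. For $t>\tau$, let $\gamma(t)$ be the mean of $s^2/(t^2+s^2)$ over $0<s<\tau$, with $\gamma=0$ if $\tau=0$, and let
$$
\theta(t,s)=\begin{cases}t^2/(t^2+s^2),& s>\tau,\\ 1-\gamma(t),& s<\tau.\end{cases}
$$
For $t<\tau$ put $\gamma(t)=\theta(t,s)=0$. Almost everywhere,
$$
1=\theta(t,s)+\theta(s,t)+\chi(t)\chi(s)+\gamma(t)\chi(s)+\chi(t)\gamma(s).
$$
By the symmetry of $\kappa$, we obtain $y^TKy=S_1+S_2$, where
$$
S_1=2\iint\kappa\,\theta,\qquad S_2=\iint\kappa(t,s)\,(\chi+2\gamma)(t)\,\chi(s)\,ds\,dt .
$$

Replacing a function by its mean on an interval does not increase its $L^2$ norm. Hence
$$
\int_0^\infty\theta(t,s)^2\,ds\le\int_0^\infty\frac{t^4\,ds}{(t^2+s^2)^2}=\frac{\pi t}{4}.
$$
Only the intervals $I_j$ with $j\le r$ lie in $(\tau,\infty)$. We apply the Cauchy–Schwarz inequality on each $I_j\times(0,\infty)$, using (6), and then to the sum over $j$:
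$$
|S_1|\le\sqrt\pi\sum_{j\le r}a_jy_j\sqrt{t_{j-1}}
\le\sqrt{\pi G}\,\Big(\sum_{j\le r}\frac{a_j^2}{\alpha_j}\,t_{j-1}\Big)^{1/2}.
$$
Since $a_j^2/\alpha_j\le2(\alpha_j-\alpha_{j-1})$, exchanging the order of summation gives
$$
\sum_{j\le r}\frac{a_j^2}{\alpha_j}\,t_{j-1}\le2\sum_{i=1}^N\alpha_{\min(i,r)}\,y_i^2\le2(G+\beta\tau).
$$
Consequently,
$$
|S_1|\le\sqrt{2\pi}\,\sqrt{G(G+\beta\tau)}\le\sqrt{2\pi}\,\big(G+\tfrac12\beta\tau\big). \tag{7}
$$

For $t>\tau$ we have $0\le\gamma(t)\le\tau^2/(3t^2)$, so $\|\gamma\|_{L^2}^2\le\tau/27$. The functions $\chi$ and $\gamma$ are orthogonal, and $31/27<\pi/2$. Therefore
$$
|S_2|\le\beta\,\|\chi+2\gamma\|_{L^2}\|\chi\|_{L^2}\le\sqrt{31/27}\,\beta\tau\le\tfrac12\sqrt{2\pi}\,\beta\tau .
$$
Adding this to (7) proves (5). ∎

The number $m_q$ is an upper bound for $\|K\Pi_q\|_2$, and it can be much larger when the columns of $K$ are nearly orthogonal. To work with $\|K\Pi_q\|_2$ itself we need another constant. Let $\mathcal P$ denote convolution with the Poisson kernel $1/(\pi(1+\xi^2))$, and define
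$$
\omega(\xi)=\frac1{\cosh\pi\xi},\qquad \nu=\mathcal P\omega,\qquad w=\exp(\mathcal P\log\nu).
$$
We use the Fourier transform $\hat f(\xi)=\int f(u)e^{-\mathrm i\xi u}du$. The probability densities $\omega$ and $\nu$ have the transforms $1/\cosh(t/2)$ and $e^{-|t|}/\cosh(t/2)=2e^{-|t|/2}-1/\cosh(t/2)$. Hence
$$
\nu(\xi)=\frac{4}{\pi(1+4\xi^2)}-\frac1{\cosh\pi\xi}.
$$
In particular, $\nu$ lies between two positive multiples of $(1+\xi^2)^{-1}$. So does $w$, because
$$
\mathcal P\log(b^2+\xi^2)=\log\big((b+1)^2+\xi^2\big)\qquad(b>0). \tag{8}
$$
We set
$$
C_*=\exp\Big(\frac12\int\omega\log\frac\omega w\Big)=\frac1{\sqrt2}\exp\Big(-\frac12\int\nu\log\nu\Big). \tag{9}
$$
The two expressions agree because $\int\omega\log\omega=-\log2$ and $\mathcal P$ is symmetric.

This constant satisfies
$$
2\pi<C_*^2\le\tfrac\pi2\,(2+\sqrt5),\qquad\text{so that}\qquad 2.50<C_*<2.58. \tag{10}
$$
For the lower estimate, $\nu$ is a mixture of translates of the Poisson kernel, whose entropy is $\log4\pi$, and entropy is strictly concave. For the upper estimate, apply Gibbs' inequality with the density $b/(\pi(b^2+\xi^2))$. Then use (8), Jensen's inequality and $\int\xi^2\omega=1/4$. This gives
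$$
-\int\nu\log\nu\le\log\frac{\pi\big((b+1)^2+1/4\big)}{b},
$$
and we take $b=\sqrt5/2$.

We need three classical facts. In the first two, $g\in L^2(\mathbb R)$ vanishes on $(0,\infty)$ and $g_1(u)=e^ug(u)$. Then $\hat g$ belongs to the Hardy space $H^2$ of the upper half-plane, and $\hat g_1(\xi)=\hat g(\xi+\mathrm i)$; see [7, Chapter II].

- **(F1)** If $g\neq0$, then $\log|\hat g_1|\le\mathcal P\log|\hat g|$.
- **(F2)** If $\phi\in L^2$ is positive and $(1+\xi^2)^{-1}\log\phi$ is integrable, there is such a $g$ with $|\hat g|=\phi$ and with equality in (F1). Its transform is the outer function with modulus $\phi$.
- **(F3)** (Hirschman [10].) If $\Phi$ is bounded and continuous on the strip $|\operatorname{Im}\zeta|\le\frac12$ and holomorphic inside, then
$$
\log|\Phi(0)|\le\frac12\int\omega(\xi)\Big(\log|\Phi(\xi+\tfrac{\mathrm i}2)|+\log|\Phi(\xi-\tfrac{\mathrm i}2)|\Big)d\xi .
$$

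The weight $\omega/2$ in (F3) is the density, on each boundary line, of the harmonic measure of the strip at $0$.

**Theorem 2.3 (Domination by block norms).** Every real symmetric matrix $K$ satisfies
$$
|y^TKy|\le C_*\sum_{j=1}^N\|K\Pi_j\|_2\,y_j^2\qquad\text{for all }y\in\mathbb R^N. \tag{11}
$$

*Proof.* Fix $\epsilon>0$, and let $d_j=\|K\Pi_j\|_2+\epsilon$ and $D=\operatorname{diag}(d_j)$. The $d_j$ are nondecreasing. For a real unit vector $\eta$, consider
$$
\Phi(\zeta)=\eta^TD^{-1/2-\mathrm i\zeta}KD^{-1/2+\mathrm i\zeta}\eta .
$$
It suffices to prove $|\Phi(0)|\le C_*$ and then let $\epsilon\to0$. We may assume $\Phi(0)\ne0$. The function $\Phi$ is entire and bounded on horizontal strips. It is even because $K=K^T$. Also,
$$
|\Phi(\xi+\tfrac{\mathrm i}2)|\le\|KD^{-1+\mathrm i\xi}\eta\|_2\qquad(\xi\in\mathbb R). \tag{12}
$$

By (F2), choose $g$ with $|\hat g|^2=2\pi\nu$ and $|\hat g_1|^2=2\pi w$. Then $\|g\|_{L^2}=1$. For $x\in\mathbb R$, define $z(x)\in\mathbb C^N$ by
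$$
z_j(x)=g_1(\log d_j-x)\,\frac{\eta_j}{d_j}=e^{-x}g(\log d_j-x)\,\eta_j .
$$
This component vanishes when $d_j>e^x$. So either $z(x)=0$, or $z(x)=\Pi_qz(x)$ for some $q$ with $d_q\le e^x$. In both cases $\|Kz(x)\|_2\le e^x\|z(x)\|_2$. Thus
$$
\int\|Kz(x)\|_2^2\,dx\le\sum_j\eta_j^2\int|g(\log d_j-x)|^2dx=1 .
$$
We have $\int z(x)e^{\mathrm i\xi x}dx=\hat g_1(\xi)D^{-1+\mathrm i\xi}\eta$. Plancherel's theorem and (12) now give
$$
\int w(\xi)\,|\Phi(\xi+\tfrac{\mathrm i}2)|^2\,d\xi\le1. \tag{13}
$$

Since $\Phi$ and $\omega$ are even, (F3) and (9) yield
$$
\log|\Phi(0)|^2\le\int\omega\log|\Phi(\xi+\tfrac{\mathrm i}2)|^2\,d\xi
=\log C_*^2+\int\omega\log\frac{w\,|\Phi(\xi+\frac{\mathrm i}2)|^2}{\omega}\,d\xi .
$$
The last integral is nonpositive by Jensen's inequality and (13). ∎

## 3. Optimal convergence factor bounds and their interpretation

In this section we fix the eigenvalues and nonnegative data $(a,\beta)$. The *best bound* for a class of problems is the supremum of $c$ over the problems in that class with these eigenvalues and data.

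### 3.1. General interactions

**Theorem 3.1 (Best general bound).** The best bound for the class of all problems is
$$
c_{\rm quad}=\Big(\sum_{j=1}^N\frac{m_j^2-m_{j-1}^2}{\delta_j^2}\Big)^{1/2}.
$$
It is attained by an interaction of rank at most one.

*Proof.* As in [15], a cyclic permutation gives $c=\rho(K\Delta^{-1})\le\|K\Delta^{-1}\|_2$. We have $\Delta^{-2}=\sum_q(\delta_q^{-2}-\delta_{q+1}^{-2})\Pi_q$, with nonnegative coefficients, and $\|K\Pi_q\|_2\le m_q$. Hence
$$
c^2\le\|K\Delta^{-2}K^T\|_2\le\sum_{q=1}^N(\delta_q^{-2}-\delta_{q+1}^{-2})\,m_q^2=c_{\rm quad}^2 .
$$

For the converse, put $z_j=(m_j^2-m_{j-1}^2)^{1/2}$. Then $z_j\le a_j$ and $\|z\|_2=m_N\le\beta$. If $z=0$, take $K=0$. Otherwise let $v=\Delta^{-1}z/\|\Delta^{-1}z\|_2$ and $K=vz^T$. This matrix has data $(a,\beta)$, and $\Delta^{-1}K$ has the eigenvalue $z^T\Delta^{-1}v=c_{\rm quad}$. Lemma 2.1(b) provides the problem. ∎

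The triangle inequality gives $\|K\Delta^{-1}\|_2\le s_q$ for every $K$ with these data. Hence $c_{\rm quad}\le s_q$ for all $q$.

### 3.2. Self-adjoint interactions

Let $c_{\rm sa}$ be the best bound for self-adjoint problems. For a given problem, we also define
$$
M_{\rm block}=\max_{1\le q\le N}\frac{\|K\Pi_q\|_2}{\delta_q}\le M .
$$

**Theorem 3.2 (Maximum over higher gaps).** Every self-adjoint problem with data $(a,\beta)$ satisfies
$$
c\le\sqrt{2\pi}\,M\qquad\text{and}\qquad c\le C_*M_{\rm block}. \tag{14}
$$
For all eigenvalues and data, there is a convex problem with $c\ge M$. In particular,
$$
M\le c_{\rm sa}\le\sqrt{2\pi}\,M .
$$

*Proof.* Insert $m_j\le M\delta_j$ in (5) and $\|K\Pi_j\|_2\le M_{\rm block}\delta_j$ in (11). Then (4) gives (14).

For the lower bound we may assume $M>0$. Choose $q$ with $M=m_q/\delta_q$. Take $z$ from the previous proof, and put $y=\Pi_qz$ and $K=yy^T/m_q$. Since $\|y\|_2=m_q$, this positive semidefinite matrix has data $(a,\beta)$. Also,
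$$
y^TKy=m_q\|y\|_2^2,\qquad y^T\Delta y\le\delta_q\|y\|_2^2. \tag{15}
$$
Lemma 2.1 now gives a convex problem with $c\ge M$. ∎

For particular data, the value of $c_{\rm sa}$ within this interval can be computed.

**Proposition 3.3 (Exact value).** The number $c_{\rm sa}$ is the maximum of $\sum_{i,j}Z_{ij}$ over real symmetric $Z$ and $\mu\in[0,\infty)^N$, subject to
$$
\sum_j\delta_j\mu_j=1,\qquad \pm Z\preceq\beta\operatorname{Diag}\mu,\qquad
\begin{bmatrix}\operatorname{Diag}\mu&Ze_j\\ e_j^TZ&a_j^2\mu_j\end{bmatrix}\succeq0\quad(1\le j\le N).
$$
It is attained by a convex problem.

*Proof.* By Lemma 2.1, compactness and changes of sign, $c_{\rm sa}$ is the maximum of $y^TKy$ over symmetric $K$ with data $(a,\beta)$ and vectors $y\ge0$ with $y^T\Delta y=1$. Given such a pair, put $\mu_j=y_j^2$ and $Z_{ij}=y_iK_{ij}y_j$. Taking Schur complements shows that $(Z,\mu)$ is feasible, and the objective values agree.

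Conversely, let $(Z,\mu)$ be feasible. Row $i$ of $Z$ vanishes whenever $\mu_i=0$. Put $y_j=\sqrt{\mu_j}$ and $K_{ij}=Z_{ij}/(y_iy_j)$, with $K_{ij}=0$ when $y_iy_j=0$. This is an admissible pair with the same value.

Finally, $|K|=(K^2)^{1/2}$ has the same spectral norm and column norms as $K$, and $\pm K\preceq|K|$. So the maximum is attained with $K\succeq0$. ∎

### 3.3. Cooperation of excitations and level shifting

Stanton [14] attributed the usual failure of SCF to the joint effect of several low excitations, and (2) was proposed in [15] as a quantitative form of this idea. Theorem 3.2 shows which excitations can act together. Let
$$
H=\sup_{t>0}\ \frac1t\Big(\sum_{t/2<\delta_j\le t}a_j^2\Big)^{1/2}.
$$
Summing over $t=\delta_q,\delta_q/2,\delta_q/4,\dots$ gives $\alpha_q^2\le\frac43H^2\delta_q^2$. Every self-adjoint problem therefore satisfies
$$
c\le\sqrt{8\pi/3}\,H\le 2.9\,H .
$$
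Thus instability requires a strongly coupled group of excitations whose gaps agree within a factor of two. Weakly coupled groups on many different energy scales cannot cause it, however many scales there are.

The same inequality controls the level-shifted iteration, in which $A(P)$ is replaced by $A(P)-\sigma P$ with $\sigma\ge0$. Denote its convergence factor by $c_\sigma$.

**Corollary 3.4 (Level shift).** Suppose that a self-adjoint problem has data $(a,\beta)$ and satisfies the stability condition $\Delta+K\succ0$. Then $c_\sigma<1$ whenever
$$
2\sigma>\max_q\,(\sqrt{2\pi}\,m_q-\delta_q).
$$
For all eigenvalues and data, there is a convex problem with $c_\sigma\ge1$ whenever $0\le2\sigma\le\max_q(m_q-\delta_q)$.

*Proof.* The shifted problem has gaps $\delta_j+\sigma$ and coupling matrix $K-\sigma I$. By (4), $c_\sigma<1$ holds exactly when $-\Delta\prec K\prec\Delta+2\sigma I$. The first claim follows from (5). For the second, we may assume that the maximum is nonnegative, and use the matrix in (15) with a $q$ that maximizes $m_q-\delta_q$. ∎

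### 3.4. Illustrative example

Consider the real case with $p=1$, $N\ge2$ and eigenvalues $0,\delta_1,\dots,\delta_N$. Let $\delta_j=a_j=2^j$ and $\beta=2^N$. Then $s_q=q+2^{N-q-1}$ for $q<N$, and $s_N=N$. Since $\alpha_q^2<\frac43\,4^q$, we have $m_j=\alpha_j$ for $j<N$, and $M\le2/\sqrt3$. The bounds compare as follows.

| Bound | Value |
|---|---|
| First-gap bound $s_0$ | $2^{N-1}$ |
| Higher-gap bound $\min_q s_q$ | $N$ |
| Best general bound $c_{\rm quad}$ | between $\sqrt{N-1}$ and $\sqrt N$ |
| Best self-adjoint bound $c_{\rm sa}$ | between $1$ and $2.9$ |

The third row shows that without self-adjointness no constant makes (14) true. The second row shows the largest possible order of loss in (2). Indeed, let the data be arbitrary and take $r$ as in the proof of Theorem 2.2. The sum $s_r$ has at most $N$ nonzero terms, each at most $M$. Hence $\min_qs_q\le NM\le Nc_{\rm sa}$.

An unbounded loss does not require exponentially growing gaps. For $\delta_j=j^2$, $a_j=j^{3/2}$ and $\beta=N^{3/2}$ we have $M=1$. On the other hand, $s_N\ge\sqrt N$ and $s_q\ge\sqrt q+N^{3/2}/(q+1)^2$ for $q<N$. So $\min_qs_q$ grows at least like $N^{3/10}$.

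## 4. Extremal examples

We now show that both constants in (14) are optimal. The examples are discretizations of integral operators on a logarithmic energy scale. For gaps with $\delta_N>\delta_1$, put
$$
T=\log\frac{\delta_N}{\delta_1},\qquad \Sigma=\sum_{j=2}^N\Big(\frac{\delta_j}{\delta_{j-1}}-1\Big)\ge T .
$$

### 4.1. From kernels to SCF problems

Let $k$ be real, even and continuous. Assume that $\hat k\ge0$, and that $k_+(u):=e^{u/2}k(u)$ is bounded and square integrable. In particular, $k$ decays exponentially. Define $\mathcal K_x:L^2(-\infty,x)\to L^2(\mathbb R)$ by
$$
(\mathcal K_xf)(u)=\int_{-\infty}^xe^{u/2}k(u-v)e^{v/2}f(v)\,dv=\int_{-\infty}^xk_+(u-v)\,e^vf(v)\,dv. \tag{16}
$$
A translation of both variables gives $\|\mathcal K_x\|=e^x\|\mathcal K_0\|$, both in the operator norm and in the Hilbert–Schmidt norm.

**Lemma 4.1 (Discretization).** For any prescribed eigenvalues with $\delta_N>\delta_1>0$, there is a convex problem such that, for all $q$,
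$$
\|K\Pi_q\|_2\le\delta_q\|\mathcal K_0\|_{\rm op},\qquad \|K\Pi_q\|_F\le\delta_q\|\mathcal K_0\|_{\rm HS},
$$
and
$$
c\ge\frac1\Sigma\Big(T\int k(u)\,du-\int|u\,k(u)|\,du\Big).
$$

*Proof.* Let $u_j=\log\delta_j$. Put $h_1=0$, and $h_j(u)=e^{-u/2}\mathbf 1_{(u_{j-1},u_j]}(u)$ for $j\ge2$. Let $y_j=\|h_j\|_{L^2}$ and $f_j=h_j/y_j$, with $f_j=0$ if $y_j=0$. Define
$$
K_{ij}=\iint f_i(u)\,e^{u/2}k(u-v)e^{v/2}f_j(v)\,du\,dv .
$$
This matrix is positive semidefinite because $\hat k\ge0$. The map $e_j\mapsto f_j$ is a contraction, and $f_1,\dots,f_q$ vanish beyond $u_q$. Hence $K\Pi_q$ is the product of $\mathcal K_{u_q}$ with a contraction on each side. This gives both norm bounds.

For $j\ge2$ we have $y_j^2=1/\delta_{j-1}-1/\delta_j$, so $y^T\Delta y=\Sigma$. Moreover,
$$
y^TKy=\int_{u_1}^{u_N}\!\!\int_{u_1}^{u_N}k(u-v)\,du\,dv=\int(T-|u|)_+\,k(u)\,du\ge T\int k-\int|u\,k(u)|\,du .
$$
The conclusion follows from Lemma 2.1(a) and (b). ∎

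### 4.2. Hyperbolic secant example

**Proposition 4.2.** For any prescribed eigenvalues with $\delta_N>\delta_1>0$, there is a convex problem with
$$
M\le1\qquad\text{and}\qquad c\ge\sqrt{2\pi}\ \frac{T-4/\pi}{\Sigma}.
$$
Here $M$ is computed from $\beta=\|\mathcal L\|$ and $a_j=\|\mathcal L(E_j)\|_F$.

*Proof.* Take $k(u)=\sqrt{2/\pi}\,/\cosh u$. Then $\hat k(\xi)=\sqrt{2\pi}/\cosh(\pi\xi/2)>0$, and
$$
\int k=\sqrt{2\pi},\qquad \int|u|\,k(u)\,du\le4\sqrt{2/\pi},\qquad \int k_+^2=\frac2\pi\int\frac{du}{\cosh u}=2 .
$$
By (16), $\|\mathcal K_0\|_{\rm HS}^2=2\int_{-\infty}^0e^{2v}dv=1$. Lemma 4.1 gives $\alpha_q=\|K\Pi_q\|_F\le\delta_q$ and the stated bound on $c$. ∎

### 4.3. Outer function example

**Proposition 4.3.** There is an absolute constant $C'$ with the following property. For any prescribed eigenvalues with $\delta_N>\delta_1>0$, there is a convex problem with
$$
M_{\rm block}\le1\qquad\text{and}\qquad c\ge\frac{C_*T-C'}{\Sigma}.
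$$

*Proof.* We first construct $k$. The function $F=\omega/w$ is positive, even and continuous. It lies between two positive multiples of $(1+\xi^2)e^{-\pi|\xi|}$.

Let $U$ be the Poisson integral, in the strip $|\operatorname{Im}\zeta|<\frac12$, of the boundary values $\frac12\log F(\xi)$ at $\xi\pm\frac{\mathrm i}2$. It converges and attains these values continuously, since the Poisson kernel of a strip decays exponentially. The function $U$ is invariant under $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto-\zeta$. Its normal derivative on the real axis is therefore zero, so it has a harmonic conjugate $V$ that vanishes there. Thus $\psi=e^{U+\mathrm iV}$ is holomorphic in the strip, and positive and even on $\mathbb R$. By (9),
$$
\psi(0)=\exp\Big(\frac12\int\omega\log F\Big)=C_* .
$$

For a large enough constant $B$, the boundary values of $U$ are at most those of $\log(B/|1+\zeta^2|)$. The latter function is harmonic near the closed strip and grows logarithmically, so it equals its own Poisson integral. Hence $|\psi(\zeta)|\le B/|1+\zeta^2|$ throughout the strip.

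Define $k$ by $\hat k=\psi|_{\mathbb R}$. It is real, even and continuous. Shifting the contour gives
$$
e^{bu}k(u)=\frac1{2\pi}\int\psi(\xi+\mathrm ib)\,e^{\mathrm i\xi u}d\xi\qquad(0\le b<\tfrac12).
$$
The bounded function $\psi$ has boundary values almost everywhere, and we let $b\to\frac12$ by dominated convergence. It follows that $k_+$ is bounded and square integrable, with $|\hat k_+|^2=F$. So $k$ satisfies the assumptions of Section 4.1, and $\int k=\psi(0)=C_*$.

It remains to prove $\|\mathcal K_0\|_{\rm op}\le1$. Let $0\neq g\in L^2(-\infty,0)$ and $g_1(u)=e^ug(u)$. By (F1) and Jensen's inequality,
$$
\frac{|\hat g_1|^2}{w}\le\exp\Big(\mathcal P\log\frac{|\hat g|^2}{\nu}\Big)\le\mathcal P\Big(\frac{|\hat g|^2}{\nu}\Big).
$$
Since $\mathcal K_0g=k_+*g_1$ and $\mathcal P\omega=\nu$, we obtain
$$
2\pi\|\mathcal K_0g\|_{L^2}^2=\int\omega\,\frac{|\hat g_1|^2}{w}\le\int(\mathcal P\omega)\,\frac{|\hat g|^2}{\nu}=2\pi\|g\|_{L^2}^2 .
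$$
Lemma 4.1 completes the proof, with $C'=\int|u\,k(u)|\,du$. ∎

### 4.4. Optimality of the constants

**Theorem 4.4 (Sharpness).** Fix $p$ and a nondecreasing sequence $(\lambda_j)_{j\ge1}$ with
$$
\lambda_p<\lambda_{p+1},\qquad\lambda_j\to\infty,\qquad\lambda_{j+1}/\lambda_j\to1 .
$$
There are convex problems with eigenvalues $\lambda_1,\dots,\lambda_n$ for which $c/M\to\sqrt{2\pi}$ as $n\to\infty$. There are also such problems for which $c/M_{\rm block}\to C_*$.

*Proof.* By (14) and Propositions 4.2 and 4.3, it suffices to show that $T\to\infty$ and $\Sigma/T\to1$.

For $j\ge p+2$, let $r_j=(\lambda_j-\lambda_p)/(\lambda_{j-1}-\lambda_p)$. Then $r_j\ge1$ and $r_j\to1$. The largest gap is $\lambda_n-\lambda_1$, and its ratio to $\lambda_n-\lambda_p$ tends to $1$. Hence
$$
T=\sum_{j=p+2}^n\log r_j+o(1)\to\infty .
$$
Deleting an intermediate gap cannot decrease $\Sigma$, because $(r-1)+(r'-1)\le rr'-1$ for $r,r'\ge1$. Keeping only the gaps $\lambda_j-\lambda_p$ and the largest gap, we find
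$$
T\le\Sigma\le\sum_{j=p+2}^n(r_j-1)+o(1)=(1+o(1))\,T .
$$
This proves the theorem. ∎

The hypothesis covers every nondecreasing sequence with $\lambda_p<\lambda_{p+1}$ and a growth law $\lambda_j\sim Cj^s$, where $C,s>0$. By scaling $K$ in these examples, we see that the sufficient conditions
$$
M<\frac1{\sqrt{2\pi}}\qquad\text{and}\qquad M_{\rm block}<\frac1{C_*}
$$
for local convergence of self-adjoint problems each have the largest possible threshold. Any larger threshold admits a convex problem whose solution is unstable under SCF. By Lemma 2.1(c), this remains true for interactions that depend only on the diagonal of $P$, provided that the data are computed from $K$.

## 5. Conclusions and outlook

We have determined what the higher gaps and the coupling norms imply about the local convergence of SCF. The sum in the bound of [15] can always be replaced by a root of a sum of squares, and for general interactions nothing better is possible. When the problem comes from an energy, the worst case is given by a single energy cutoff, up to the optimal factor $\sqrt{2\pi}$. For block norms the optimal factor is $C_*$.

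These are worst-case statements. An individual problem may converge much faster than its data guarantee, and our examples approach the constants only as $\log(\delta_N/\delta_1)$ grows. Any further improvement must use more information about the interaction. We do not know whether the constants decrease when the interaction is required to be the Coulomb interaction of a molecule.
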